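# Additive regression and the convex hull of Hilbertian responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how far an estimator must leave the convex hull of the observed responses in order to benefit from an additive structure. We consider $d$ predictors with a density bounded away from zero and infinity, $\beta$-Hölder component maps with $\beta\ge1$, and errors with bounded conditional variance. An estimator may be any affine combination of the responses whose negative weights add up to at most $\nu$ in absolute value. The weights may depend on all the data. For infinite-dimensional responses we determine the minimax rate for every $\nu$. It is the rate of unstructured regression on $\lceil d/(1+\nu)\rceil$ predictors, except at finitely many values of $\nu$, where other exponents appear if $\beta>2$. For responses of finite dimension $q$, any $\nu>0$ gives the univariate rate as long as $q\le c\log n$. For $q\ge C\log n$ and nonexceptional $\nu$, we find the rate up to logarithmic factors. For $\nu=0$ we find it for fixed $q\le d+1$. Finally, we derive the limiting negative mass of the smooth backfitting weights. For weakly dependent predictors it equals $d-1$, below which the univariate rate is impossible in infinite dimension.

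*Key words and phrases.* Additive models, Hilbertian responses, convex hull, minimax rates, random forests, smooth backfitting.

## 1. Introduction

Many regression methods for non-Euclidean data are built on averaging. An average inherits every convex property shared by the observed responses, while a combination with negative coefficients need not. We study how far beyond averaging one has to go to exploit additivity. The answer turns out to depend on the dimension of the response space.

Let $\mathbb H\ne\{0\}$ be a separable Hilbert space, whose operations we write in the ordinary way. We observe independent copies $(X_i,Y_i)$, $1\le i\le n$, of a pair in $[0,1]^d\times\mathbb H$, $d\ge2$, such that
$$
Y=m(X)+\epsilon,\qquad m(x)=m_0+\sum_{j=1}^d m_j(x_j),\qquad \mathrm E(\epsilon\mid X)=0. \tag{1.1}
$$

Jeon and Park [12] extended the smooth backfitting technique of [15] to this model and obtained univariate rates. Their Bochner smooth backfitting (B-SBF) estimator has the form $\sum_i w_i(x)Y_i$ with real weights that sum to one, so its values stay in $\mathbb H$. Some of the weights are negative, however. This is why their formula (5.1) for density responses carries an integrability proviso. It also calls for extra conditions in the extension to metric spaces in [6].

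To see whether such weights can be avoided, define for $\nu\ge0$
$$
\mathcal W_\nu=\Big\{w\in\mathbb R^n:\sum_i w_i=1,\ \sum_i w_i^-\le\nu\Big\},\qquad
\mathcal C_\nu=\Big\{\sum_i w_iY_i:w\in\mathcal W_\nu\Big\},
$$
where $t^\pm=\max(\pm t,0)$. Then $\mathcal C_0$ is the convex hull of the responses, and $\mathcal C_\nu=(1+\nu)\mathcal C_0-\nu\mathcal C_0$ is a dilation of it. Nadaraya–Watson estimators with nonnegative kernels and nearest neighbor estimators take values in $\mathcal C_0$. So do forests that average within leaves [2, 5], however their splits are chosen. We ask for the best rate among *all* estimators with values in $\mathcal C_\nu$.

In infinite dimension the answer comes from counting. Each of the $d$ components needs a unit of positive weight on observations close to $x$ in the corresponding coordinate. Only $1+\nu$ units are available, so some observations must serve $\lceil d/(1+\nu)\rceil$ coordinates at once. This argument fails in low dimension, where an estimator can inspect the responses and substitute one observation for another. Section 3 gives the exact rates in infinite dimension. Section 4 describes the passage from low to high dimension. Section 5 shows where the B-SBF estimator stands. The proofs, and the smoothness and design conditions that all of this requires, are given in the Appendix and in Section 2, respectively.

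Unconstrained minimax theory for additive models goes back to [18]; see [10] for a recent contribution. The closest lower bound we know of is in [19]. It shows that a single honest tree with real responses cannot beat the rate $n^{-2/(d+2)}$ for $C^1$ additive functions. Our bounds cover ensembles, methods that are not honest, and negative weights. They do not contain that result, since for such general methods they need multivariate responses. In causal inference, [1] proposed penalizing negative weights and derived error bounds under departures from linearity. In approximation theory, [13] showed that a projection onto the bivariate additive continuous functions has norm at least three, a deterministic relative of our threshold $d-1$. We are not aware of earlier minimax rates over $\mathcal C_\nu$ for additive models.

## 2. Estimation in a dilated convex hull

### 2.1. Model and risk

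Fix $\beta\ge1$, $L,\sigma>0$ and $0<p_0\le1\le p_1$, and put $\ell=\lceil\beta\rceil-1$. Let $\mathcal P$ be the class of distributions that satisfy (1.1) and the following condition.

**Condition (P).**

- (P1) $X$ has a density $p$ with $p_0\le p\le p_1$.
- (P2) For $1\le j\le d$, $\|m_j^{(k)}(t)\|\le L$ for $0\le k\le\ell$, and $\|m_j^{(\ell)}(t)-m_j^{(\ell)}(t')\|\le L|t-t'|^{\beta-\ell}$.
- (P3) $\mathrm E(\|\epsilon\|^2\mid X)\le\sigma^2$.

Define
$$
R_n(\nu)=\inf_{\hat m}\ \sup_{P\in\mathcal P}\ \mathrm E\int\|\hat m(x)-m(x)\|^2p(x)\,dx,
$$
where the infimum runs over estimators with $\hat m(x)\in\mathcal C_\nu$ for all $x$. Let $R_n^{\rm lin}(\nu)$ be the same quantity for linear smoothers, whose weights $w(x)\in\mathcal W_\nu$ depend only on $x,X_1,\dots,X_n$. We write
$$
D_\nu(x)=\operatorname{dist}(m(x),\mathcal C_\nu),\qquad \rho_s=n^{-2\beta/(2\beta+s)}.
$$

Throughout, $n$ is sufficiently large. Positive constants $c,C$ may depend on $d,\beta,L,\sigma,p_0,p_1$ and $\nu$. They do not depend on $n$ or, unless we say so, on $\mathbb H$.

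### 2.2. A constrained linear smoother

Let $\mathcal F$ be the class of real functions satisfying (P2) with $L=1$. Put
$$
B_x(w)=\sum_{j=1}^d\sup_{f\in\mathcal F}\Big|\sum_i w_if(X_{ij})-f(x_j)\Big|,\qquad
Q_x(w)=L^2B_x(w)^2+\sigma^2|w|_2^2. \tag{2.1}
$$
Let $\hat w(x)$ be the unique minimizer of the strictly convex function $Q_x$ over $\mathcal W_\nu$, and set $\hat m_\nu(x)=\sum_i\hat w_i(x)Y_i$. This is a constrained form of minimax linear estimation [8], and it does not use $p$.

For each unit vector $e$ we have $\langle m_j,e\rangle/L\in\mathcal F$. Hence
$$
\mathrm E\big(\|\hat m_\nu(x)-m(x)\|^2\mid X_1,\dots,X_n\big)\le\min_{w\in\mathcal W_\nu}Q_x(w). \tag{2.2}
$$

## 3. Infinite-dimensional responses

### 3.1. Rates of convergence

Let $\nu_s=d/s-1$ for $1\le s\le d$, and $\nu_0=\infty$. Given $\nu$, we always write
$$
s=\lceil d/(1+\nu)\rceil,\qquad\text{so that}\qquad\nu_s\le\nu<\nu_{s-1}.
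$$
Define
$$
\gamma(\nu)=\begin{cases}
\dfrac{2\beta}{2\beta+s}&\text{if }\nu>\nu_s\text{ or }\beta\le2,\\[2ex]
\dfrac{2\beta+4/(s+4)}{2\beta+s+1}&\text{if }\nu=\nu_s>0\text{ and }\beta>2,\\[2ex]
\dfrac4{4+d}&\text{if }\nu=0\text{ and }\beta>2.
\end{cases}
$$

**Theorem 3.1.** *Let $\nu\ge0$.*

(i) *For every $\mathbb H$, $R_n^{\rm lin}(\nu)\asymp n^{-\gamma(\nu)}$, and $\hat m_\nu$ attains this rate.*

(ii) *If $\mathbb H$ is infinite dimensional, then also $R_n(\nu)\asymp n^{-\gamma(\nu)}$.*

Take $\beta=2$, which corresponds to the smoothness assumed in [12]. In infinite dimension the univariate rate $n^{-4/5}$ is then attainable if and only if $\nu\ge d-1$. Averaging methods have worst-case risk at least of order $n^{-4/(4+d)}$, as if the model had no structure.

**Remark 3.1.** For $\beta>2$, the exponent at $\nu=\nu_s>0$ lies strictly between the exponents on its two sides. In particular, the univariate rate then requires $\nu>d-1$. At such a threshold the whole negative mass is spent on additivity, and none is left for a higher-order kernel. The rate is attained by moving a vanishing fraction of the weight to a smoother in $s+1$ dimensions. This smoother has a larger bandwidth and cancels the leading bias.

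### 3.2. A single hard model

The lower bound does not rest on distributions that change with $n$.

**Theorem 3.2.** *Let $\mathbb H$ be infinite dimensional and let $p$ satisfy* (P1). *There is one $P\in\mathcal P$, with design density $p$ and a Gaussian error independent of $X$, such that for every $\nu\ge0$ and $x\in[0,1]^d$,*
$$
D_\nu(x)^{-2}=O_p\big(n^{\gamma(\nu)}(\log n)^2\big).
$$

Thus, in this model, any estimator with $\|\hat m(x)-m(x)\|=O_p(n^{-a})$ for some $a>\gamma(\nu)/2$ satisfies $P(\hat m(x)\in\mathcal C_\nu)\to0$. For $\beta=2$, every estimator with error $O_p(n^{-2/5})$ therefore has negative mass at least $d-1-o_p(1)$.

## 4. Finite-dimensional responses

Let $q=\dim\mathbb H<\infty$. Linear smoothers gain nothing from this, by Theorem 3.1(i). Nonlinear estimators do. The new upper bounds in this section are attained by projecting the estimator of Section 2.2 with $\nu=d$ onto $\mathcal C_\nu$.

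### 4.1. Low dimension

We begin with the convex hull itself.

**Theorem 4.1.** *Let $q\ge2$ be fixed. With constants that also depend on $q$,*
$$
c\big\{\rho_1+n^{-4/\min(d,q-1)}\big\}\le R_n(0)\le C\big\{\rho_1+n^{-4/(q-1)}\big\}.
$$
*In particular, $R_n(0)\asymp\rho_1+n^{-4/(q-1)}$ if $q\le d+1$.*

For $\beta=2$ and $d\ge6$, an averaging method can thus attain the univariate rate if and only if $q\le6$. Any dilation of the hull removes this restriction.

**Theorem 4.2.** *Let $\nu>0$. Then*
$$
R_n(\nu)\le C\big\{\rho_1+(3+2/\nu)^q/n\big\}.
$$
*Consequently, $R_n(\nu)\asymp\rho_1$ whenever $q\le\log n/\{(2\beta+1)\log(3+2/\nu)\}$.*

### 4.2. High dimension

Define
$$
r_n(t)=\rho_1+\min\big\{(t/n)^{\min(1,\,2\beta/s)},\ \rho_s\big\}.
$$

**Theorem 4.3.** *Let $0\le\nu<d-1$. There is a constant $C_0$ such that, for all $q\ge C_0\log n$,*
$$
R_n(\nu)\ge c\,r_n(q/\log n).
$$
*If in addition $\nu>\nu_s$, then $R_n(\nu)\le C\,r_n(q)\log n$.*

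Suppose that $\nu>\nu_s$. If $s>2\beta+1$, there is an abrupt change at $q\asymp\log n$: the risk moves from $\rho_1$ to at least the polynomially larger order $n^{-2\beta/s}$. For every $s\ge2$, the infinite-dimensional rate is reached, up to logarithms, at $q=n^{\min(s,2\beta)/(2\beta+s)}$. This dimension is never larger than $\sqrt n$.

## 5. Weights of smooth backfitting

We recall the B-SBF estimator of [12]. For a kernel $K$ let
$$
K_h(t,v)=\frac{K((t-v)/h)}{\int_0^1K((t'-v)/h)\,dt'}.
$$
Let $\hat p_j$ and $\hat p_{jk}$ be the estimators of the marginal densities $p_j$ and $p_{jk}$ based on $K_{h_j}$ and $K_{h_j}K_{h_k}$. Put $\kappa_{ij}=K_{h_j}(\cdot,X_{ij})/\hat p_j$. The estimator is $\bar Y+\sum_j\hat m_j(x_j)$, where in this section $\hat m_1,\dots,\hat m_d$ denote the solution of
$$
\hat m_j(t)=\frac1n\sum_i\{\kappa_{ij}(t)-1\}Y_i-\sum_{k\ne j}\int_0^1\hat m_k(v)\frac{\hat p_{jk}(t,v)}{\hat p_j(t)}\,dv,\qquad\int_0^1\hat m_j\hat p_j=0. \tag{5.1}
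$$
It is a linear smoother, and we denote its weights by $w_i^{\rm B}(x)$.

**Condition (B).** (P1) holds and the $p_{jk}$ are continuous. The kernel $K$ is a symmetric Lipschitz density supported on $[-1,1]$. Also, $h_j\to0$ and $nh_jh_k/\log n\to\infty$ for $j\ne k$.

Put $\chi_{jk}=p_{jk}/(p_jp_k)-1$. For $u\in[0,1]^d$, consider the equations
$$
a_j(t;u)+\sum_{k\ne j}\int_0^1\chi_{jk}(t,v)a_k(v;u)p_k(v)\,dv=\sum_{k\ne j}\chi_{jk}(t,u_k),\qquad1\le j\le d. \tag{5.2}
$$

**Theorem 5.1.** *Under Condition* (B), *the system* (5.2) *has a unique continuous solution. With $\Gamma(x,u)=1-d-\sum_ja_j(x_j;u)$,*
$$
\sup_{x\in[0,1]^d}\Big|\sum_iw_i^{\rm B}(x)^--\big\{d-1+\mathrm E\,\Gamma(x,X)^+\big\}\Big|\to0\quad\text{in probability}.
$$
*If $|\chi_{jk}|\le1/(2d-1)$ for all $j\ne k$, the limit is $d-1$ at every $x$.*

For weakly dependent predictors, the B-SBF estimator therefore uses asymptotically the least negative mass that Theorem 3.2 allows at its rate.

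Stronger dependence can produce an excess. For $d=2$ and $p(u)=1+\vartheta\cos(\pi u_1)\cos(\pi u_2)$, solving (5.2) gives
$$
\Gamma((0,1),u)=-1+\frac{2\vartheta}{2-\vartheta}\{\cos(\pi u_1)-\cos(\pi u_2)\}.
$$
So the limit exceeds $d-1$ near $x=(0,1)$ when $2/5<\vartheta<1$.

## 6. Discussion

Jeon and Park [12] found that the projection operators behind smooth backfitting are compact exactly when $\mathbb H$ is finite dimensional. The distinction did not affect their rates. Our results show that it does affect the rates once the estimator has to stay near the hull of the responses.

Some gaps remain. The bounds in Theorem 4.1 do not match in general for $q>d+1$. Theorem 4.3 is sharp only up to logarithms, and its upper bound excludes the thresholds. We have also not identified the constant in the transition at $q\asymp\log n$. Models with interactions would be a natural next subject.

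## Appendix: Proofs

### A.1. Upper bound in Theorem 3.1

For a function $g$ on $[0,1]^d$, define $B_x(g)$ as in (2.1), with $\int f(u_j)g(u)\,du$ in place of the sum over $i$. The first lemma is a sampling argument in the manner of Maurey [16].

**Lemma A.1.** *If $\int g=1$ and $\int g^-\le\nu$, then $\mathrm E\min_{\mathcal W_\nu}Q_x\le C\{B_x(g)^2+\|g\|_2^2/n\}$.*

*Proof.* Put $v_i=g(X_i)/\{np(X_i)\}$. The sums $\sum_iv_i^\pm$ have means $\int g^\pm$ and variances at most $\|g\|_2^2/(np_0)$. Rescale the vectors $v^+$ and $v^-$ so that their sums equal these means. If one of them is zero, put the required mass on the first observation.

The difference $w$ of the rescaled vectors is in $\mathcal W_\nu$, and
$$
|w-v|_1\le\sum_\pm\Big|\sum_iv_i^\pm-\int g^\pm\Big|.
$$
Hence $\mathrm E|w-v|_1^2$ and $\mathrm E|w|_2^2$ are at most $C\|g\|_2^2/n$.

Let $Z_j(t)=\sum_iv_i1(X_{ij}\ge t)-\int1(u_j\ge t)g(u)\,du$. Then $\mathrm EZ_j(t)^2\le\|g\|_2^2/(np_0)$. Every $f\in\mathcal F$ has $|f|\le1$ and $|f'|\le1$ a.e. Writing $f(t)=f(0)+\int_0^tf'$, we get
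$$
B_x(w)\le B_x(g)+d\,|w-v|_1+\sum_j\Big\{|Z_j(0)|+\int_0^1|Z_j(t)|\,dt\Big\}.
$$
The lemma follows. ∎

**Lemma A.2.** *For each $\eta>0$ there are $\delta\in(0,1)$ and $C_\eta<\infty$ with the following property. If $|\mu_k|\le\delta$ for $1\le k\le\ell$, there is a function $G$ supported on $[0,1]$ with*
$$
|G|\le C_\eta,\qquad\int G=1,\qquad\int t^kG(t)\,dt=\mu_k\ \ (1\le k\le\ell),\qquad\|G\|_1\le1+\eta.
$$

*Proof.* Start from the uniform density on $[0,\delta]$, whose moments of positive order are at most $\delta$. Add the polynomial of degree at most $\ell$ on $[0,1]$ that has integral zero and corrects the moments. Its supremum norm is $O(\delta)$. ∎

For functions $k_1,\dots,k_d$ on $[0,1]$ with unit integrals, put
$$
g_s[k](u)=\frac ds\binom ds^{-1}\sum_{|S|=s}\prod_{j\in S}k_j(u_j)-\nu_s .
$$
For $s=1$ this is the weight function of marginal integration [14]. A fraction $s/d$ of the sets $S$ contain $j$, so the $j$th marginal of $g_s[k]$ is exactly $k_j$. Moreover,
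$$
\|g_s[k]\|_1\le\frac ds\max_j\|k_j\|_1^s+\nu_s,\qquad
\|g_s[k]\|_2^2\le C\sum_{|S|=s}\prod_{j\in S}\|k_j\|_2^2 .
$$
Recall that $\int g^-=(\|g\|_1-1)/2$ when $\int g=1$, and note that $d/s+\nu_s=1+2\nu_s$. We now apply (2.2) and Lemma A.1 in three cases.

*Case 1: $\nu>\nu_s$.* Take $G$ from Lemma A.2 with all $\mu_k=0$. For $H\le1/2$, let $k_j(t)=H^{-1}G(\pm(t-x_j)/H)$, with the plus sign if and only if $x_j\le1/2$. Write $g_{x,H}=g_s[k]$. For small enough $\eta$, Taylor's formula gives
$$
\|g_{x,H}\|_1\le1+\nu+\nu_s,\qquad B_x(g_{x,H})\le CH^\beta,\qquad\|g_{x,H}\|_2^2\le CH^{-s}. \tag{A.1}
$$
The choice $H\asymp n^{-1/(2\beta+s)}$ yields the rate $\rho_s$. For later use, the form of $g_{x,H}$ also gives
$$
\sup_u\int|g_{x,H}(u)|\,dx\le C,\qquad\sup_u\int g_{x,H}(u)^2\,dx\le CH^{-s}. \tag{A.2}
$$

In the other two cases $\nu=\nu_s$. Since $\min Q_x\le C$, the points outside $[1/n,1-1/n]^d$ contribute $O(1/n)$ to the risk. For the remaining points put $\lambda_j=\min\{1,x_j/H,(1-x_j)/H\}$. Our $H$ will be of the order of a negative power of $n$, so
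$$
\int_{1/n}^{1-1/n}\lambda_j^{-1}\,dx_j\le1+2H\log n\le C.
$$

*Case 2: $\beta\le2$ or $s=d$.* Let $k_j$ be the uniform density on $[x_j-\lambda_jH,x_j+\lambda_jH]$, and take $g=g_s[k]$. Then $\int g^-\le\nu_s$, $B_x(g)\le CH^{\min(\beta,2)}$ and $\int\|g\|_2^2\,dx\le CH^{-s}$. Optimizing $H$ gives the claim.

*Case 3: $\beta>2$ and $s<d$.* Choose $\eta$ so small that $g_{s+1}[k']$ has negative mass at most $\nu_s$ whenever all $\|k_j'\|_1\le1+\eta$. This is possible because $\nu_{s+1}<\nu_s$. With $\delta$ from Lemma A.2, put
$$
H=\tfrac12n^{-1/(2\beta+s+1)},\qquad\tau=H^{2/(s+4)},\qquad h=(\delta\tau)^{1/2}H.
$$
Let $\mu_k=0$ for odd $k$, and
$$
\mu_k=-\frac{1-\tau}{\tau}\cdot\frac{(h/H)^k}{k+1}\quad\text{for even }k.
$$
Then $|\mu_k|\le\delta$. Take the corresponding $G$, and let $k_j'$ be as in Case 1 with bandwidth $\lambda_jH$. Let $k_j$ be uniform on $[x_j-\lambda_jh,x_j+\lambda_jh]$. Set
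$$
g=(1-\tau)g_s[k]+\tau g_{s+1}[k'].
$$
By convexity, $\int g^-\le\nu_s$. The moments of orders $1,\dots,\ell$ of the $j$th marginal about $x_j$ vanish. Therefore
$$
B_x(g)\le C(h^\beta+\tau H^\beta)\le C\tau H^\beta,\qquad
\int\|g\|_2^2\,dx\le C(h^{-s}+\tau^2H^{-s-1})\le C\tau^2H^{-s-1}.
$$
The risk is at most $C\tau^2H^{2\beta}\asymp n^{-\gamma(\nu)}$. ∎

### A.2. Lower bounds in Theorem 3.1, and Theorem 3.2

We use the following consequence of Theorem II.13 in [7].

**(G)** If $a\ge16b$, an $a\times b$ matrix with independent $N(0,1/a)$ entries has smallest singular value at least $1/2$ with probability at least $1-e^{-a/32}$.

Fix any $p$ satisfying (P1). Let $\psi\ge0$ be smooth and supported in $(-1/2,1/2)$, with $\int\psi^2=1$. Put $\phi(t)=\int\psi(v)\psi(v-t)\,dv$. Then $0\le\phi\le1$, $\phi$ vanishes outside $(-1,1)$, and
$$
1-\phi(t)=\tfrac12\|\psi(\cdot-t)-\psi\|_2^2\ge c\min(t^2,1).
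$$

For $H\le1$ and $A=c_1H^\beta$, define
$$
m_j(t)=AH^{-1/2}\psi((\cdot-t)/H)
$$
as an element of the $j$th of $d$ orthogonal copies of $L^2(\mathbb R)$, and let $m_0=0$. The $k$th derivative of $m_j$ has norm $AH^{-k}\|\psi^{(k)}\|_2$. Hence (P2) holds for small $c_1$.

Fix $x$ and put $N_i=\sum_j\phi((X_{ij}-x_j)/H)$. Then $\langle m(X_i),m(x)\rangle=A^2N_i$ and $\|m(x)\|^2=A^2d$. Take $b\ge0$ with $\kappa:=d-(1+\nu)b>0$, and let $V=\sum_i\{(N_i-b)^+\}^2$. Since $N_i\ge0$, every $w\in\mathcal W_\nu$ satisfies
$$
\sum_iw_iN_i\le(1+\nu)b+|w|_2V^{1/2}.
$$
Taking the inner product of $m(x)-\sum_iw_im(X_i)$ with $m(x)$, we obtain
$$
\kappa\le\frac{\sqrt d}{A}\Big\|\sum_iw_im(X_i)-m(x)\Big\|+|w|_2V^{1/2}.
$$
By the Cauchy–Schwarz inequality, simultaneously for all $w\in\mathcal W_\nu$,
$$
\Big\|\sum_iw_im(X_i)-m(x)\Big\|^2+\frac{\sigma^2}4|w|_2^2\ \ge\ \frac{\kappa^2}{d/A^2+4V/\sigma^2}. \tag{A.3}
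$$

We choose $b$ and $H$ so that
$$
\mathrm EV\le CA^{-2}\qquad\text{and}\qquad\kappa^2A^2\asymp n^{-\gamma(\nu)}. \tag{A.4}
$$
Call coordinate $j$ of observation $i$ *close* if $|X_{ij}-x_j|<H$.

* If $\nu>\nu_s$ or $\beta\le2$, take $b=s-1$ and $H=n^{-1/(2\beta+s)}$. Then $\kappa$ is a positive constant. The event $N_i>b$ needs $s$ close coordinates, so $\mathrm EV\le CnH^s$.

* If $\nu=\nu_s$ and $\beta>2$, take $b=s-\tau$ with $0<\tau\le1$, so that $\kappa=(1+\nu)\tau$. If $N_i>b$, there are two possibilities. Either at least $s+1$ coordinates are close, or exactly $s$ are. In the latter case each of them is within $C\tau^{1/2}H$ of $x_j$, and $N_i-b\le\tau$. Thus
$$
\mathrm EV\le Cn\big\{H^{s+1}1(s<d)+\tau^{2+s/2}H^s\big\}.
$$
For $s<d$, take $H=n^{-1/(2\beta+s+1)}$ and $\tau=H^{2/(s+4)}$. For $s=d$, take $H=1$ and $\tau=n^{-2/(4+d)}$.

In each case (A.4) holds. By Jensen's inequality, the right side of (A.3) has mean at least $cn^{-\gamma(\nu)}$.

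*Part (ii).* Let $\epsilon$ be $N(0,\sigma^2I/(16n))$ on a $16n$-dimensional subspace orthogonal to the signal, independently of $X$. By (G), there is an event of probability at least $1-e^{-n/2}$, independent of the design, on which $\|\sum_iw_i\epsilon_i\|^2\ge\sigma^2|w|_2^2/4$ for all $w$. On this event $D_\nu(x)^2$ is at least the right side of (A.3). This proves (ii).

*Part (i).* It suffices to treat $\mathbb H=\mathbb R$, with $N(0,\sigma^2)$ errors. Draw the components at random as
$$
f_j(t)=A\sum_{k\in\mathbb Z}\xi_{jk}\,\psi(t/H-k-U_j),
$$
with independent signs $\xi_{jk}$ and independent $U_j$ uniform on $[0,1]$. The summands have disjoint supports, so (P2) holds for small $c_1$. The $f_j$ are independent and centered, and
$$
\mathrm Ef_j(t)f_j(t')=A^2\phi((t-t')/H)=\langle m_j(t),m_j(t')\rangle.
$$
Hence the conditional risk of a linear smoother at $x$, averaged over the $f_j$, is at least the left side of (A.3). ∎

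*Proof of Theorem 3.2.* For each sample size, at most $d+1$ values of $H$ were used above, whatever $\nu$ is. For every $k\ge1$, take the corresponding models of part (ii) for sample size $2^k$. Place all these models in mutually orthogonal subspaces, with a common $X$ and independent errors. Multiply the responses of those with index $k$ by $(2k)^{-1}(d+1)^{-1/2}$, and add everything. The squared multipliers sum to less than one. So the resulting distribution is in $\mathcal P$, and its error is Gaussian.

Let $2^{k-1}<n\le2^k$. Enlarging the sample to size $2^k$ can only decrease $D_\nu(x)$. So can projecting onto the subspace with index $k$ that was designed for $\nu$. The claim now follows from (G), (A.3), (A.4) and Markov's inequality for $V$. ∎

### A.3. Proofs of Theorems 4.1 and 4.2

Projection onto $\mathcal C_\nu$ is a contraction. Projecting the estimator of Section 2.2 with $\nu=d$ therefore gives the upper bound in
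$$
c\rho_1\vee\sup_{\mathcal P}\mathrm E\int D_\nu^2\,p\ \le\ R_n(\nu)\ \le\ C\rho_1+2\sup_{\mathcal P}\mathrm E\int D_\nu^2\,p. \tag{A.5}
$$
The term $c\rho_1$ is the unconstrained univariate lower bound of [17].

Translation does not change $D_\nu$, so from now on $m_0=0$. Then $\mathrm E(\|Y\|^2\mid X)\le C$ and $\|\bar Y\|\le dL+\|\bar\epsilon\|$, where $\mathrm E\|\bar\epsilon\|^2\le\sigma^2/n$. Let $(X_0,Y_0)$ be a new observation, and let $\mathrm E_0$ denote expectation given $X_0$ and the sample. By convexity,
$$
D_\nu(X_0)\le\mathrm E_0\operatorname{dist}(Y_0,\mathcal C_\nu). \tag{A.6}
$$
As in [9], we bound the right side by exchangeability.

*Proof of Theorem 4.2.* Given points $y_0,\dots,y_n$, call $y_i$ *exposed* if it is outside the set $\mathcal C_\nu$ formed from the other points. Let $\Omega$ be the convex hull of all the points. Let $\|\cdot\|_*$ be the norm with unit ball $\Omega-\Omega$ on the span of that set.

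If $y_i$ is exposed, there is an $e$ with $\langle e,y_i\rangle-b>\nu(b-a)$, where $a$ and $b$ are the smallest and largest of the other $\langle e,y_l\rangle$. The width of $\Omega$ in direction $e$ is $\langle e,y_i\rangle-a$. Hence $\|y_i-y_l\|_*>\nu/(1+\nu)$ for all $l\ne i$.

All the points lie in a unit ball of this norm. Comparing volumes shows that at most $(3+2/\nu)^q$ of them are exposed. Thus
$$
P(Y_0\notin\mathcal C_\nu)\le(3+2/\nu)^q/n.
$$
Finally, $\operatorname{dist}(Y_0,\mathcal C_\nu)\le\|Y_0-\bar Y\|1(Y_0\notin\mathcal C_\nu)$. By (A.6) and the Cauchy–Schwarz inequality,
$$
D_\nu(X_0)^2\le C\big\{\mathrm E_01(Y_0\notin\mathcal C_\nu)+\|\bar\epsilon\|^2\big\}.
$$
Now apply (A.5). ∎

*Proof of Theorem 4.1.* For the lower bound, let $k=\min(d,q-1)$, $\epsilon=0$ and
$$
m(u)=c_1\Big(u_1,\dots,u_k,\sum_{j\le k}u_j^2\Big).
$$
For $e=(2x_1,\dots,2x_k,-1)$ we have $\langle e,m(x)-m(u)\rangle=c_1\sum_{j\le k}(u_j-x_j)^2$. Hence
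$$
D_0(x)\ge c\min_i\sum_{j\le k}(X_{ij}-x_j)^2,
$$
which exceeds $cn^{-2/k}$ with probability at least $1/2$.

For the upper bound we use the packing argument of [3]. Consider the points $y_i$ of a finite set that have norm at most $R$ and lie at distance more than $tR/2$ from the convex hull of the others. Each has a unit vector $e_i$ with $\langle e_i,y_i-y_l\rangle>tR/2$ for $l\ne i$. Choose $r_i\ge R$ so that $z_i=y_i+r_ie_i$ has norm $2R$. For two such points,
$$
\|z_i-z_l\|^2\ge2\langle y_i-y_l,r_ie_i-r_le_l\rangle\ge2tR^2.
$$
So, for $t\le C$, there are at most $Ct^{-(q-1)/2}\le Ct^{-a}$ of them, where $a=\max\{(q-1)/2,\,2+1/\beta\}>2$.

Put $U=1+\|Y_0\|$ and $F=U^{-1}\min\{\operatorname{dist}(Y_0,\mathcal C_0),\|Y_0\|+dL\}$. Then $F\le C$ and $\operatorname{dist}(Y_0,\mathcal C_0)\le UF+\|\bar\epsilon\|$. By (A.6) and the Cauchy–Schwarz inequality,
$$
\mathrm ED_0(X_0)^2\le C(\mathrm EF^2+1/n).
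$$
For $R=2,4,8,\dots$, Markov's inequality and exchangeability give
$$
P(F>t,\ R/2\le U<R)\le C\min\{R^{-2},t^{-a}/n\}.
$$
Integrating against $2t\,dt$ and summing over $R$ yields
$$
\mathrm EF^2\le C\sum_RR^{-2}(R^2/n)^{2/a}\le Cn^{-2/a}.
$$
Since $n^{-2/a}=\max\{n^{-4/(q-1)},\rho_1\}$, (A.5) completes the proof. ∎

### A.4. Proof of Theorem 4.3

*Upper bound.* By Theorem 3.1(i), $R_n(\nu)\le C\rho_s$. So we may assume that $q/n\le2^{-s}$, and by (A.5) it remains to bound $D_\nu$.

Let $n_1=\lfloor n/2\rfloor$ and $Z_i=(1,Y_i)$. Define
$$
\Lambda(z)^2=n_1\min\Big\{|c|_2^2:\sum_{i\le n_1}c_iZ_i=z\Big\},
$$
with the value $\infty$ outside the span of $Z_1,\dots,Z_{n_1}$. On that span $\Lambda$ is a Hilbert norm, and the minimizing $c$ has $|c|_1\le\Lambda(z)$.

Put $\lambda=\Lambda(Z_0)^2/n_1$. The leverage of $Z_0$ among $Z_0,\dots,Z_{n_1}$ is $\lambda/(1+\lambda)$, read as one if $\lambda=\infty$. The leverages are exchangeable and sum to at most $q+1$; see [11] for this device. Hence $\mathrm E\min(\lambda,1)\le Cq/n$. Calling $z$ *good* if $\Lambda(z)^2\le n_1$, and *bad* otherwise, we get
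$$
P(Z_0\text{ bad})\le Cq/n,\qquad\mathrm E\{\Lambda(Z_0)^21(Z_0\text{ good})\}\le Cq. \tag{A.7}
$$

Let $g=g_{x,H}$ be as in (A.1), and let $\mathrm E_1$ denote expectation given the first $n_1$ observations. For $i>n_1$ put
$$
v_i=\frac{g(X_i)1(Z_i\text{ good})}{(n-n_1)p(X_i)}.
$$
Define
$$
\Xi=\sum_{i>n_1}v_iZ_i-\mathrm E_1\sum_{i>n_1}v_iZ_i,\qquad
\Delta=(\Delta_0,\Delta_1)=\mathrm E_1\frac{g(X_0)Z_01(Z_0\text{ bad})}{p(X_0)}.
$$
Then $\mathrm E_1\sum_{i>n_1}v_iZ_i=(1,\int gm)-\Delta$. Independence and the Cauchy–Schwarz inequality give, respectively,
$$
\mathrm E_1\Lambda(\Xi)^2\le\frac Cn\mathrm E_1\{g(X_0)^2\Lambda(Z_0)^21(Z_0\text{ good})\},\qquad
\|\Delta\|^2\le C\,\mathrm E_1\{|g(X_0)|1(Z_0\text{ bad})\}.
$$
By (A.2) and (A.7), it follows that
$$
\int\mathrm E\Lambda(\Xi)^2\,dx\le\frac{Cq}{nH^s},\qquad\int\mathrm E\|\Delta\|^2\,dx\le\frac{Cq}n. \tag{A.8}
$$

Let $\eta=(\nu-\nu_s)/3$. Say that $H$ *succeeds* at $x$ if
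$$
|v|_1\le\|g\|_1+\eta,\qquad\Lambda(\Xi)\le\eta,\qquad\|\Delta\|\le\eta.
$$
The variable $|v|_1$ has conditional mean at most $\|g\|_1$ and conditional variance at most $C/(nH^s)$. With (A.8), this gives
$$
\int P(H\text{ fails at }x)\,dx\le\frac{Cq}{nH^s}.
$$

Suppose that $H$ succeeds. Write $\Xi=\sum_{i\le n_1}c_iZ_i$ with $|c|_1\le\eta$. Give the weights $-c_i$ to the first half of the sample and $v_i$ to the second half, and add $\Delta_0/n$ to every weight. The resulting $w$ sums to one, and $|w|_1\le\|g\|_1+3\eta\le1+2\nu$. So $w\in\mathcal W_\nu$. Also,
$$
\sum_iw_iY_i=\int gm-\Delta_1+\Delta_0\bar Y.
$$
Therefore $D_\nu(x)\le C(H^\beta+\|\Delta\|+\|\bar\epsilon\|)$.

Apply this to $H_k=2^{-k}$, $1\le k\le k_*$, where $k_*\le C\log n$ is the largest index with $H_k^s\ge q/n$. Write $\Delta^{(k)}$ for the corresponding $\Delta$. Use the largest successful $k$, or use $\bar Y\in\mathcal C_\nu$ if there is none. Then
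$$
D_\nu(x)^2\le C\Big\{H_{k_*}^{2\beta}+\sum_kH_k^{2\beta}1(H_k\text{ fails at }x)+\sum_k\|\Delta^{(k)}\|^2+\|\bar\epsilon\|^2\Big\}.
$$
Taking expectations and integrating gives the bound $C(q/n)^{\min(1,2\beta/s)}\log n$, as required.

*Lower bound.* Split off three orthogonal subspaces of dimension $q'=\lfloor q/3\rfloor$. We use a grid with $M\le n$ cells in each coordinate, and write $k_j(u)$ for the index of the cell containing $u_j$.

In the first subspace, choose unit vectors $v_{j,k}$, one for each coordinate and cell. In the second, choose unit vectors $z_{S,k}$, one for each nonempty $S\subset\{1,\dots,d\}$ and each tuple $k$ of cells indexed by $S$. Random sign vectors and Hoeffding's inequality show that all inner products of distinct vectors can be made at most $\theta=C(\log n/q)^{1/2}$ in absolute value. This $\theta$ is as small as we wish if $C_0$ is large.

Let $\varphi$ be smooth and supported in $(0,1)$, with $0\le\varphi\le1$ and $\varphi=1$ on $[1/4,3/4]$. Put $\varphi_j(u)=\varphi(Mu_j-k_j(u)+1)$. Let $X$ be uniform, and let
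$$
m(u)=A\sum_j\varphi_j(u)v_{j,k_j(u)},\qquad0<A\le c_1M^{-\beta}.
$$
Condition (P2) holds for small $c_1$.

Fix $x$ with all $\varphi_j(x)=1$. Such points have volume at least $2^{-d}$. Define
$$
J(u)=\{j:k_j(u)=k_j(x)\},\qquad N(u)=\sum_{j\in J(u)}\varphi_j(u),\qquad T(u)=N(u)1(|J(u)|\ge s).
$$
Then $0\le N-T\le s-1$ and $\mathrm ET(X)^2\le CM^{-s}$. The vector $e_1=\sum_jv_{j,k_j(x)}$ satisfies $|\langle e_1,m(u)\rangle/A-N(u)|\le d^2\theta$.

Put $\kappa=d-(1+\nu)(s-1)>0$ and $\eta=\kappa/\{4(1+\nu)\}$. Our errors will lie in the last two subspaces. We show that, with probability at least $1/2$, these subspaces contain a vector $e_2$ such that
$$
\|e_2\|\le C,\qquad\max_i|\langle e_2,\epsilon_i\rangle/A+T(X_i)|\le\eta/2. \tag{A.9}
$$
Given (A.9), put $e=e_1+e_2$. For large $C_0$, all $\langle e,Y_i\rangle/A$ lie in $[-\eta,s-1+\eta]$, while $\langle e,m(x)\rangle/A\ge d-\eta$. Hence $\langle e,m(x)-y\rangle\ge\kappa A/2$ for all $y\in\mathcal C_\nu$, and so $D_\nu(x)\ge cA$.

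We give two constructions for (A.9). The first uses a dual certificate of the kind familiar from compressed sensing [4].

(a) Take
$$
M=\big\lceil\max\{(C_1n\log n/q)^{1/s},\,n^{1/(2\beta+s)}\}\big\rceil,\qquad A=c_1M^{-\beta}.
$$
Let $\epsilon=\sigma\zeta$, where $\zeta$ lies in the third subspace and has independent coordinates $\pm(q')^{-1/2}$ with equal probabilities. Put
$$
e_2=-\frac A\sigma\sum_lT(X_l)\zeta_l,\qquad V=\sum_lT(X_l)^2.
$$
Then $\mathrm E\|e_2\|^2\le CnM^{-2\beta-s}\le C$. Also,
$$
\langle e_2,\epsilon_i\rangle/A+T(X_i)=-\sum_{l\ne i}T(X_l)\langle\zeta_l,\zeta_i\rangle .
$$
Given the design, Hoeffding's inequality bounds the probability that this exceeds $\eta/2$ in absolute value by $2\exp\{-\eta^2q'/(8V)\}$. With probability at least $7/8$, $V\le CnM^{-s}\le Cq/(C_1\log n)$. For large $C_1$, a union bound and Markov's inequality give (A.9). Here
$$
A^2\asymp\min\big\{(q/(n\log n))^{2\beta/s},\ \rho_s\big\}.
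$$

(b) Take $M=\lceil n^{1/(2\beta+s)}\rceil$ and $A^2=c_1^2\min\{M^{-2\beta},q/(n\log n)\}$. By Möbius inversion there are bounded functions $t_S$, not depending on $x$, such that for every $J\subset\{1,\dots,d\}$,
$$
\sum_{\emptyset\ne S\subset J}t_S(u)=1(|J|\ge s)\sum_{j\in J}\varphi_j(u).
$$
With $k_S(u)=(k_j(u):j\in S)$, put
$$
b(u)=\sum_St_S(u)z_{S,k_S(u)},\qquad e'=\sum_Sz_{S,k_S(x)}.
$$
Then $|\langle e',b(u)\rangle-T(u)|\le C\theta$.

Let $\xi$ be Bernoulli with mean $\alpha=C_2A^2$, and let $\zeta$ be $N(0,I/q')$ in the third subspace. Take $\xi$, $\zeta$ and $X$ independent, and set
$$
\epsilon=A\{(\xi/\alpha-1)b(X)+(\xi/\alpha)\zeta\}.
$$
This error is conditionally centered, and (P3) holds for large $C_2$.

The set $I=\{i:\xi_i=1\}$ has expected size at most $Cq/\log n$. So $|I|\le q'/16$ with probability tending to one. By (G), with probability tending to one the third subspace contains a vector $e''$ such that
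$$
\langle e'',\zeta_i\rangle=-\langle e',b(X_i)\rangle\quad(i\in I),\qquad
\|e''\|^2\le4\sum_{i\in I}\langle e',b(X_i)\rangle^2 .
$$
The last sum has mean at most $Cn\alpha(M^{-s}+\theta^2)\le C$. For $e_2=e'+e''$ we have $\langle e_2,\epsilon_i\rangle/A=-\langle e',b(X_i)\rangle$ for every $i$. This gives (A.9), with
$$
A^2\asymp\min\{q/(n\log n),\ \rho_s\}.
$$

The larger of the two bounds, combined with (A.5), proves the theorem. ∎

### A.5. Proof of Theorem 5.1

Write (5.2) as $(I+\Psi)a(\cdot;u)=b(\cdot;u)$ on $C[0,1]^d$, the space of $d$-tuples of continuous functions with the maximum norm. The operator $\Psi$ is compact.

Suppose that $(I+\Psi)a=0$. Integrating the $j$th equation against $p_j$ gives $\int a_jp_j=0$. Hence
$$
\mathrm E\Big\{\sum_ja_j(X_j)\Big\}^2=\sum_j\int a_j\{(I+\Psi)a\}_j\,p_j=0 .
$$
Since $p>0$, each $a_j$ is constant and therefore zero. By the Fredholm alternative, $I+\Psi$ is invertible.

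Let $\mu_j(t)=\int_0^1K_{h_j}(t,v)\,dv$. It lies in $[1/2,2]$ and equals one on $[2h_j,1-2h_j]$. Under (B), the standard uniform convergence of kernel density estimators gives, uniformly on $[0,1]$ and $[0,1]^2$,
$$
\hat p_j=\mu_jp_j+o_p(1),\qquad\hat p_{jk}=\mu_j\mu_kp_{jk}+o_p(1).
$$
Define $\hat\chi_{jk}$ and $\hat\Psi$ from the estimated densities. The factors $\mu_j$ cancel in $\hat\chi_{jk}$, so $\hat\chi_{jk}\to\chi_{jk}$ uniformly. Also $\hat p_j\to p_j$ in $L^1$. Hence $\|\hat\Psi-\Psi\|=o_p(1)$.

With probability tending to one, (5.1) therefore has a unique solution, and
$$
nw_i^{\rm B}(x)=1+\sum_j\omega_{ij}(x_j),\qquad
\omega_i=(\kappa_i-1)-(I+\hat\Psi)^{-1}\hat\Psi(\kappa_i-1).
$$
The $j$th entry of $\hat\Psi(\kappa_i-1)$ at $t$ is
$$
\sum_{k\ne j}\int_0^1\hat\chi_{jk}(t,v)K_{h_k}(v,X_{ik})\,dv=b_j(t;X_i)+o_p(1),
$$
uniformly in $i$ and $t$. Thus, uniformly in $i$ and $x$,
$$
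nw_i^{\rm B}(x)=\sum_j\kappa_{ij}(x_j)+\Gamma(x,X_i)+o_p(1).
$$

The first term on the right is nonnegative. By the Glivenko–Cantelli theorem, it vanishes for all but a fraction $o_p(1)$ of the observations, uniformly in $x$. Since $\Gamma$ is continuous on a compact set, the uniform law of large numbers gives
$$
\sum_iw_i^{\rm B}(x)^-=\mathrm E\,\Gamma(x,X)^-+o_p(1)
$$
uniformly in $x$. Moreover $\mathrm Eb(\cdot;X)=0$, so $\mathrm E\,\Gamma(x,X)=1-d$. This identifies the limit.

Finally, suppose that $|\chi_{jk}|\le1/(2d-1)$. Then $\|\Psi\|$ and $\|b(\cdot;u)\|$ are at most $(d-1)/(2d-1)$. The Neumann series gives $|a_j|\le(d-1)/d$, and hence $\Gamma\le0$. ∎

## References

[1] Arbour, D., Parikh, H., Niknam, B., Stuart, E., Rudolph, K. and Feller, A. (2026). Regularizing extrapolation in causal inference. In *Proc. AISTATS*. arXiv:2509.17180.

[2] Breiman, L. (2001). Random forests. *Mach. Learn.* **45** 5–32.

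[3] Bronshtein, E. M. and Ivanov, L. D. (1975). The approximation of convex sets by polyhedra. *Sib. Math. J.* **16** 852–853.

[4] Candès, E. J. and Tao, T. (2005). Decoding by linear programming. *IEEE Trans. Inform. Theory* **51** 4203–4215.

[5] Ćevid, D., Michel, L., Näf, J., Bühlmann, P. and Meinshausen, N. (2022). Distributional random forests: Heterogeneity adjustment and multivariate distributional regression. *J. Mach. Learn. Res.* **23**.

[6] Choi, C., Song, W., Müller, H.-G. and Park, B. U. (2026). Additive Fréchet regression for random objects. arXiv:2611.26614.

[7] Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I 317–366. North-Holland, Amsterdam.

[8] Donoho, D. L. (1994). Statistical estimation and optimal recovery. *Ann. Statist.* **22** 238–270.

[9] Efron, B. (1965). The convex hull of a random set of points. *Biometrika* **52** 331–343.

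[10] Ferrere, B., Gamboa, F. and Loubes, J.-M. (2026). Minimax additive regression under unknown dependent designs. arXiv:2609.39212.

[11] Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds. *J. Comput. System Sci.* **64** 76–102.

[12] Jeon, J. M. and Park, B. U. (2020). Additive regression with Hilbertian responses. *Ann. Statist.* **48** 2671–2697.

[13] Jameson, G. J. O. and Pinkus, A. (1983). Positive and minimal projections in function spaces. *J. Approx. Theory* **37** 182–195.

[14] Linton, O. and Nielsen, J. P. (1995). A kernel method of estimating structured nonparametric regression based on marginal integration. *Biometrika* **82** 93–100.

[15] Mammen, E., Linton, O. and Nielsen, J. (1999). The existence and asymptotic properties of a backfitting projection algorithm under weak conditions. *Ann. Statist.* **27** 1443–1490.

[16] Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'Analyse Fonctionnelle 1980–1981*, Exp. V. École Polytechnique, Palaiseau.

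[17] Stone, C. J. (1982). Optimal global rates of convergence for nonparametric regression. *Ann. Statist.* **10** 1040–1053.

[18] Stone, C. J. (1985). Additive regression and other nonparametric models. *Ann. Statist.* **13** 689–705.

[19] Tan, Y. S., Agarwal, A. and Yu, B. (2022). A cautionary tale on fitting decision trees to data from additive models: Generalization lower bounds. In *Proc. AISTATS*. arXiv:2110.09626.
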